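# Which Designs Can Be Learned from Scenarios? Tree-Width Dichotomies for Message-Passing Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a message-passing automaton (MPA) can be learned from message sequence charts (MSCs) in time polynomial in the size of its local automata. For a fixed set of processes and any class of communication patterns, deterministic MPA are learnable in polynomial time if and only if the class has bounded tree-width. No channel bound is needed. For arbitrarily many processes following one pattern, we find three distinct exact thresholds, for product, deterministic and unambiguous MPA. The algorithms are unconditional. The matching lower bounds assume a local pseudorandom generator with polynomial stretch. We also show, without any assumption, that universally bounded product MPA are not learnable in the sense of Bollig, Katoen, Kern and Leucker, which answers their open question.

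## 1 Introduction

An engineer can usually say whether a given scenario of a distributed system is acceptable long before being able to write down the system. Bollig, Katoen, Kern and Leucker [5, 6] turned this into a synthesis method. They extended Angluin's algorithm [2] so that it infers a message-passing automaton (MPA) from questions about message sequence charts (MSCs), and they asked which classes of MPA can be learned. Their method needs bounded channels. It learns the global state space, which can be exponential in the channel bound and in the number of processes. It was not known when this cost can be avoided.

This paper gives exact answers. The *pattern* of an MSC is what remains when message contents are erased. We allow an arbitrary class S of patterns and measure the cost of learning against the size of the MPA itself.

- **Fixed processes** (Theorem 3). MPA with patterns in S are efficiently learnable exactly when S has bounded tree-width. The algorithm handles all unambiguous MPA, and hardness holds already for deterministic product MPA. For product targets, the algorithm can deliver one local program per process.
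- **Arbitrarily many processes, one pattern per automaton** (Theorem 4). The threshold is now tree-width *relative to the messages on which a process's verdict can depend*. These are its own messages in a product MPA, its causal past in a deterministic MPA, and all messages in an unambiguous MPA. In particular, some systems of unbounded tree-width are efficiently learnable.

The "only if" directions rest on a standard cryptographic assumption [15]. Two further results are unconditional. The local programs cannot be replaced by explicit finite automata, even for deadlock-free targets of tree-width three (Theorem 5). Moreover, ∀-bounded product MPA, the case left open in [5], admit no learning setup (Theorem 6).

The closest positive result is by Muscholl and Walukiewicz [21], who learn sound deterministic negotiations in polynomial time and point out the exponential cost of [5]. Other work treats series-parallel pomsets [13] and synchronous compositions [9, 22]. None of these characterizes the efficiently learnable communication structures. Tree-width is an established source of decidability for systems with queues [18]. Related upper bounds exist for learning partition functions [17] and tensor network states [7].

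Our algorithms call the learner for multiplicity tree automata [12, 19]. The use of grid minors to obtain a dichotomy for all classes follows Grohe [11]. Angluin and Kharitonov [4] proved hardness for intersections of unboundedly many automata. Our reduction has to work inside any given pattern of large width, even with two processes. It combines the tree construction of [10], the input repetition of [23], and the use of local generators against automata learning in [8].

Sections 2 and 3 introduce MSCs, MPA and the width parameters. Section 4 fixes the learning model, and Section 5 proves the results.

## 2 Message Sequence Charts

Let *Proc* be a finite set of k ≥ 2 processes and *Msg* a finite set of contents. We write [N] for {1, …, N}.

**Definition 1 (MSC).** An *MSC* M is a finite set of messages, with a total order on the events of each process. A message has a send event on one process, a receive event on another, and a content in *Msg*. Channels are FIFO. The process orders and the send–receive pairs must generate a partial order ≤.

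The size |M| is the number of messages, and M↾p is the word of actions of p. Erasing contents gives the *pattern* of M. We identify the MSCs with pattern σ with the *labelings* of the messages of σ by contents. An MSC is *∀B-bounded* (*∃B-bounded*) if every (some) linearization keeps at most B messages in each channel.

The multigraph G(σ) has the messages as vertices. For each two consecutive events of a process, it has an edge joining their messages. Its degree is at most four. The tree-width of σ, and of its labelings, is that of G(σ).

*Example 1.* An ∃B-bounded MSC has tree-width at most Bk² + k. To see this, follow a B-bounded linearization and put into a bag the current message, those in transit, and the latest message of each process.

In the pattern λ_N, process p sends x₁, …, x_N to q and then receives y₁, …, y_N, while q answers each x_i at once by y_i. These patterns have no common channel bound. Their tree-width is at most three: in the order x₁, y₁, x₂, y₂, …, all edges but x_N y₁ span distance at most two.

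**Definition 2 (Relative tree-width [14]).** For a vertex set X of G, tw(G, X) is the least width of a tree decomposition of an induced subgraph G[Y], with X ⊆ Y, such that the neighborhood of each component of G − Y lies in one bag.

If X contains all vertices, this is ordinary tree-width. We use the rooted form of the grid theorem of [24].

**Theorem 1 ([14, 20]).** *For every g there is w such that, if tw(G, X) > w, then G has a g × g grid minor in which every branch set on the outer boundary meets X.*

Such a minor yields a *g-crossbar rooted in X*. This consists of pairwise disjoint connected vertex sets R₁, …, R_g (rows), pairwise disjoint connected vertex sets C₁, …, C_g (columns), and *roots* u_i ∈ C_i ∩ X, such that every row meets every column.

A *b-decomposition* of (G, X) is a binary tree of vertex sets with the following properties. The root contains all vertices, and each inner node is the disjoint union of its two nonempty children. Each leaf is a singleton or is disjoint from X. At most b edges leave any of the sets.

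**Lemma 1.** *Let G be nonempty and of degree at most four. If tw(G, X) ≤ w, then (G, X) has a 4(w+1)-decomposition. A b-decomposition, if one exists, can be found in time |G|^{O(b)}.*

*Proof.* Root a tree decomposition as in Definition 2. For each v ∈ Y, attach a new leaf {v} to a node whose bag contains v. For each component of G − Y, attach it as a new leaf to a node whose bag contains its neighborhood. Duplicate old nodes until each has at most two children, and label each node by the union of the new leaves below it.

An edge leaving the label of an old node has an endpoint in that node's bag. An edge leaving a new leaf has an endpoint in the parent's bag. So at most 4(w+1) edges leave any label. Delete empty nodes and suppress unary ones.

For the algorithm, connected components can be treated separately. In a connected graph, a vertex set is determined up to complement by the edges leaving it. Hence there are |G|^{O(b)} candidate sets, and dynamic programming by increasing size finds those that can be decomposed. □

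## 3 Message-Passing Automata

**Definition 3 (MPA).** An *MPA* A has a finite set *Sync* of synchronization messages. Each process p has finitely many states, an initial state, and transitions labeled by an action of p and an element of *Sync*. The set of global final states is given as a list of pairwise disjoint *boxes* ∏_p F_p.

A *run* on M assigns to each event a transition with that event's action. The transitions of each process form a path from its initial state, and the two events of each message use the same synchronization message. The run *accepts* if the tuple of last states is final. The accepted MSCs form L(A). The *size* n of A is the total number of processes, contents, synchronization messages, states, transitions and boxes.

We use the following properties of an MPA.

- It is *unambiguous* if no MSC has two accepting runs.
- It is *deterministic* if a send transition is determined by its source and action, and a receive transition by its source, action and synchronization message.
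- It is a *product* MPA if it has one box and |*Sync*| = 1. It then accepts M iff each local automaton accepts M↾p.
- It is *∀-bounded* if, for some B, all accepted MSCs are ∀B-bounded.
- It is *safe* if every partial execution extends to an accepting one with empty channels.
- It is *static* if all accepted MSCs have the same pattern.

Suppose each process follows its own line of a fixed pattern, can always perform its next send with some content, never refuses a content, and accepts at the end. Then the MPA is safe, because every partial execution follows a prefix of the pattern.

We study three classes, Prod ⊆ Det ⊆ Unamb. Each assigns to a pattern certain sets of messages, its *scopes*.

| Class | Automata | Scopes |
|---|---|---|
| Prod | deterministic product MPA | for each p, the messages with an event on p |
| Det | deterministic MPA with one box | for each p, the messages with an event ≤ some event of p |
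| Unamb | unambiguous MPA | the set of all messages |

For such a class C, the *C-width* of σ is the maximum of tw(G(σ), X) over its scopes X. Unrestricted nondeterminism is left out because it is already hard to learn on words [4].

*Example 2.* The three widths differ. Take a bipartite cubic graph of large tree-width, with one process per vertex, and send one message along each edge from left to right. Each Det-scope has at most nine messages, but the Unamb-width is large.

Next take a square array of processes, each of which receives from above and from the left and then sends down and to the right. Each Prod-scope has at most four messages. The Det-scope of the last process contains all messages, so the Det-width is large.

**Lemma 2 (Inference).** *Let C be one of the three classes, A ∈ C, and x a labeling of σ. If for each scope X some accepted labeling of σ agrees with x on X, then x is accepted.*

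*Proof.* This is immediate for Prod and Unamb. For Det, the labeling given for p provides a partial run on x that covers the causal past of p and takes p into F_p. By determinism, these partial runs agree where they overlap. Their union is an accepting run. □

Let U be a set of messages of σ with at most b leaving edges. An *interface* of U consists of a box and a state for each leaving edge. There are at most n^{b+1} interfaces.

**Lemma 3 (Cutting).** *Let A be unambiguous. To labelings x of U and y of its complement one can assign sets I(x) and J(y) of interfaces such that |I(x) ∩ J(y)| is 1 if the combined labeling is accepted, and 0 otherwise.*

*Proof.* Let I(x) contain an interface if transitions can be assigned to the events of U consistently with one another, with x, with the initial states, with the states on the leaving edges, and with the box. Define J(y) likewise, requiring also that processes without events have their initial state in the box. A common element is exactly the interface of an accepting run. There is at most one such run, and it ends in exactly one box. □

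## 4 The Learning Model

The *Learner* is given *Proc* and *Msg*. In a *membership query*, it asks whether an MSC is in L(A). In an *equivalence query*, it submits a hypothesis and receives either confirmation, which ends the process, or an MSC on which the hypothesis is wrong. A hypothesis is a program that decides a set of MSCs in time polynomial in its own length and the size of its input.

**Definition 4.** A class of MPA is *efficiently learnable* if some Learner identifies the language of each member and has, at every moment, used time polynomial in n and m. Here n is the size of the target and m ≥ 1 bounds the sizes of the counterexamples so far.

For a class C of MPA and a class S of patterns, C[S] denotes the members of C that accept only MSCs with patterns in S.

Our subroutine works on terms over an alphabet Σ of constants and binary symbols. A *multiplicity tree automaton* (MTA) H over 𝔽₂ interprets constants as vectors and binary symbols as bilinear maps. It obtains H(τ) by applying a linear form to the vector of τ. The *rank* of a function f from terms to 𝔽₂ is the rank of the matrix (f(γ[τ])), indexed by terms τ and one-hole contexts γ.

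**Theorem 2 ([12, 19]).** *A function of rank r can be learned from value queries and at most r + 1 equivalence queries, with MTA of dimension at most r as hypotheses. The time is polynomial in r, |Σ| and the size of the largest counterexample.*

We call this algorithm the *tree learner*.

**Lemma 4.** *Given an MTA H, a nondeterministic tree automaton, and a number ℓ in unary, one can find in polynomial time an accepted term τ with at most ℓ leaves and H(τ) = 1, or report that none exists.*

*Proof.* For each state s and each j ≤ ℓ, consider the span of the vectors of the terms with j leaves that reach s. Keep terms whose vectors form a basis of it. By bilinearity, combining the terms kept for smaller j gives a spanning set for j. A linear form is nonzero on a span iff it is nonzero on some basis vector. □

## 5 Learning Message-Passing Automata

Throughout, w ≥ 1 and b = 4(w+1). Whether the empty MSC is accepted is settled by one initial query.

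### 5.1 Learning Automata of Bounded Tree-Width

Fix *Proc* and put c = 2b. A message has four *ports*, one before and one after each of its events. A constant specifies a sender, a receiver, a content, and an injective coloring of some of the four ports by [c]. Colored ports are initially *open*.

There is one binary symbol ⊗. It takes the disjoint union of its arguments and *links* any two open ports of equal color, which then cease to be open. Thus the open ports of a term have distinct colors.

A term *denotes* M if no port remains open, its leaves are the messages of M, and its links are exactly the pairs (after e, before e′) for consecutive events e, e′ of a process.

Take X to be all messages. A b-decomposition of (G(M), X) then yields a term that denotes M, as follows. Each edge of G(M) corresponds to a path between two leaves, and each tree node lies on at most 2b such paths. Color the paths greedily, by increasing depth of their top nodes, so that intersecting paths differ. An earlier path that meets the current one contains its top node, so 2b colors suffice. Give the two ports of each edge the color of its path. Write term(M) for the term computed in this way from Lemma 1.

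Let f(τ) = 1 iff τ denotes an MSC in L(A).

**Proposition 1.** *If A is unambiguous, then f has rank at most κ · n(n+1)^c, where κ depends only on k and c.*

*Proof.* For P ⊆ *Proc*, let v_P(τ) = 1 iff τ denotes an MSC in which exactly the processes in P have events. Links are definable on terms in monadic second-order logic, and so are the conditions of Definition 1. Contents play no role in these conditions. By [26], v_P is recognized by a deterministic tree automaton whose number of states depends only on k and c. This number bounds the rank of v_P.

For a box β, let g_β(τ) be the parity of the number of assignments of states to colored ports such that linked ports agree and every leaf is legal. A leaf is *legal* if its two actions have transitions, with a common synchronization message, whose sources and targets are the states on the ports. An uncolored port before an event stands for the initial state. An uncolored port after an event stands for any state allowed by β.

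If τ denotes M, unambiguity gives at most one accepting run on M. Hence

f = ∑ v_P · g_β,

where the sum is over the pairs (P, β) such that β allows the initial state of every process outside P.

The value g_β(γ[τ]) is a sum over the partial maps from [c] to states that describe the open ports of τ. Each summand is a count depending only on τ times a count depending only on γ. So g_β has rank at most (n+1)^c. Rank is subadditive, and it is submultiplicative under entrywise products. □

**Proposition 2.** *Unambiguous MPA whose MSCs have tree-width at most w can be learned in time κ′ · (nm)^{O(w)}, where κ′ depends only on k and w. The Learner need not know w.*

*Proof.* Run the tree learner on f. A value query costs at most one membership query. Given H, submit the program that rejects M if G(M) has no b-decomposition and otherwise returns H(term(M)). Every counterexample M has a b-decomposition, and term(M) is a counterexample to H.

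If w is unknown, start with w = 1. Restart with w + 1 whenever a positive counterexample has no b-decomposition. □

For product targets, the result can be distributed. Call a hypothesis *local* if it consists of one program K_p per process and accepts M iff every K_p accepts M↾p.

**Proposition 3.** *For targets in Prod, Proposition 2 holds with local hypotheses.*

*Proof.* Maintain H as before, and a number ℓ that is initially 1. A *witness* for a word u of p is a term τ with H(τ) = 1 that denotes some M′ with M′↾p = u. Let K_p accept u iff it has a witness with at most ℓ(|u|+1) leaves. If the empty MSC is accepted, it also counts as a witness for the empty word.

Terms with projection u are recognized by a tree automaton that labels the ports of p with positions in u. Apart from the states needed for the v_P, it remembers only the positions on the open ports. So Lemma 4 evaluates K_p within the stated bound.

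A negative counterexample M has a witness for each M↾p. Since A is a product MPA, one of these witnesses denotes a rejected MSC. Membership queries find it, and it is a counterexample to H.

For a positive counterexample M with H(term(M)) = 0, pass term(M) to the tree learner. If instead H(term(M)) = 1, then |M| > ℓ, and we set ℓ = 2|M|. This happens O(log m) times, and ℓ ≤ 2m throughout.

It remains to show termination. For fixed H, the terms that denote an MSC and have value 1 are recognized by a finite deterministic tree automaton. Let its states also record the open colors. In a smallest witness for u, no two nodes on a branch have both the same state and the same messages of p below them. Otherwise the part between them could be cut out without changing the projection. A smallest witness therefore has at most ℓ₀(|u|+1) leaves, where ℓ₀ is independent of u. Once ℓ ≥ ℓ₀, no further increase occurs until H changes. □

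### 5.2 Learning Static Automata with Many Processes

Now *Proc* is part of the input, and the tree-width may be large. The parts of an MSC that lie outside a scope may then be too complex to analyze. The Learner instead collects a few labelings of each such part and reuses them.

**Proposition 4.** *Let C be Prod, Det or Unamb. Static MPA in C whose pattern has C-width at most w can be learned in time (nm)^{O(w)}.*

*Proof.* An equivalence query for the empty language either succeeds or gives an accepted labeling x₀ and its pattern σ. For each scope X, compute a b-decomposition of (G(σ), X).

Each leaf U has a *pool* of labelings of U. If U is a singleton in X, its pool is *Msg*. The other leaves are called *outer*, and their pools initially contain only the restriction of x₀. A labeling of σ is *pooled* if its restriction to each leaf lies in that leaf's pool.

Write pooled labelings as terms, with one binary symbol per inner node and one constant per leaf and pool element. Let f_X be 1 exactly on the terms of accepted pooled labelings. The nonzero part of its matrix has one block per node, and each block has rank at most n^{b+1} by Lemma 3. So f_X has rank at most 2m · n^{b+1}.

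Run a tree learner for each f_X, and let H_X be its current hypothesis. Define

K_X(x) ⇔ some pooled y agrees with x on X and has H_X(y) = 1.

Lemma 4 decides this and finds y. Submit the hypothesis that accepts the labelings of σ satisfying every K_X.

*Negative counterexample x.* Find such a y for each X. By Lemma 2, one of them is rejected by A. It is a counterexample to its H_X.

*Positive counterexample x.* Choose X with K_X(x) false, and set y = x. Visit the outer leaves U in turn. Use membership queries to test whether replacing y|_U by some pool element keeps y accepted. If so, make the replacement. Otherwise, add y|_U to the pool.

At the end, y is accepted, is pooled, and agrees with x on X. If no pool has grown, then H_X(y) = 0 because K_X(x) is false, so y is a counterexample to H_X. If some pool has grown, restart the tree learner for X over the larger alphabet.

It remains to bound the pools. When y|_U is added, let ι be the interface of U in the accepting run on the current y. No earlier pool element π has ι ∈ I(π), since Lemma 3 would then have allowed the replacement. So the union of the sets I(π) over the pool grows strictly, and no pool of an outer leaf exceeds n^{b+1} elements.

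There are at most n scopes, each with at most m · n^{b+1} restarts. Theorem 2 gives the time bound. □

### 5.3 The Thresholds of Efficient Learning

**Assumption PRG.** For some ε > 0, there are maps {0,1}^N → {0,1}^{⌈N^{1+ε}⌉} in which each output bit depends on a constant number of input bits, and whose output on a uniform seed no polynomial-size circuit family distinguishes from uniform with non-negligible advantage.

This is the assumption of a polynomial-stretch generator in NC⁰, used for example in [15]. Only polynomial security is needed.

**Lemma 5.** *Assume PRG. For each t ≥ 2 there are a number D and functions φ_z : [N]^t → {0,1}, for z ∈ {0,1}^N, such that, as N grows:*

*(a) for uniform z, the table of φ_z is pseudorandom;*

*(b) some DFA over [N] with O(N) states accepts (a₁…a_t)^D iff φ_z(a₁, …, a_t) = 1.*

*Proof.* Composing the generator a constant number of times and truncating gives a generator with N² output bits, each depending on d seed bits for a constant d. Split its output into blocks Φ₁, …, Φ_N of N bits. Let φ_z(a₁, …, a_t) be bit a₁ of

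Φ_{a₂}(Φ_{a₃}(⋯ Φ_{a_t}(z) ⋯)).

The table lists the leaves of a tree of polynomially many applications of the generator. Replacing their outputs by uniform strings one at a time, from the root down, proves (a), as in [10].

For (b), unfold the dependencies of the output bit into a d-ary tree of depth t − 1. Its inner nodes carry d-ary Boolean functions, and its D = d^{t−1} leaves carry bits of z. The DFA follows one branch during each copy of a₁…a_t. It holds one index in [N], initially a₁. On reading the next a_h, it records the Boolean function that computes the indexed bit of Φ_{a_h}, and moves to the index of the appropriate argument. At the end of the branch, it records the indexed bit of z. All these records together range over a set of constant size, and they determine the output. □

**Proposition 5.** *Assume PRG, and let C be Prod, Det or Unamb. Suppose that, for every g, some pattern in S has a g-crossbar rooted in a C-scope. Then the static members of C[S] are not efficiently learnable.*

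*Proof.* Suppose a Learner runs in time (n+m)^s. Put t = 7s + 1, take D from Lemma 5, and put g = tD. Fix σ ∈ S with a 2^g-crossbar rooted in a scope. From now on only N grows.

*Step 1: ordering the roots.* Call two events adjacent if they are consecutive on a process or belong to the same message. We choose a tree of adjacent events that is directed towards an event e and contains an event of every root.

- For Prod, take the line of the process p that owns the scope, directed forwards.
- For Det, let e be the last event of p. Let each event < e point to an adjacent later event that is ≤ e.
- For Unamb, take a spanning tree of the component containing the crossbar, directed towards one of its leaves.

In each case, a node has at most two predecessors. Mark one event of each root. Walk backwards from e, always into a subtree with the most marks, until the tree ends. Call the resulting path the *spine*.

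If the current subtree has μ marks, the next has at least (μ−1)/2. So the count drops at least g times on its way from 2^g to 0. At each drop, the spine event is marked or has a mark in its side branch. We thus obtain g marks that reach the spine at distinct events along disjoint paths.

Keep only their columns, and number them C₁, …, C_g in the order in which the paths join the spine towards e. Keep t rows.

*Step 2: enforcing repetition.* Let *Msg* = [N]². Call the two components of a content its row value and its column value. Impose the following constraints.

- Outside the rows, the row value is 1. Outside the columns, the column value is 1.
- Neighbors in the same row have equal row values. Neighbors in the same column have equal column values.
- In R_h ∩ C_i with i ≡ h (mod t), the two values are equal.

Rows and columns are connected, so there is exactly one solution x_a for each tuple a ∈ [N]^t of row values. In x_a, the column values of the roots spell (a₁…a_t)^D.

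Each constraint concerns one event or two consecutive events of a process. A process can therefore check its constraints, and that it follows σ, by remembering its position and the previous content.

*Step 3: running the DFA.* Pass the column value of each chosen root along its path to the spine. Pass the state of the DFA of Lemma 5 along the spine, feed it these values, and require acceptance at e. A value crossing a process edge is kept in the local state. A value crossing a message is its synchronization message.

For Prod, no value crosses a message. For Prod and Det, all values travel forwards, so the MPA is deterministic. For Unamb, a value traveling backwards is guessed at the earlier event and checked at the later one. All values are determined by the labeling, so the MPA is unambiguous.

We obtain a static A_z ∈ C[S] with

L(A_z) = {x_a : φ_z(a) = 1}.

A transition is specified by a position, two contents and at most three passed values. Hence A_z has size O(N⁷). The exponent 7 does not depend on t.

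*Step 4: a distinguisher.* When all counterexamples have pattern σ, the Learner identifies A_z within Q = O(N^{7s}) steps. Given a table T : [N]^t → {0,1}, simulate it for Q steps. Answer membership queries according to {x_a : T(a) = 1}. At an equivalence query, evaluate the hypothesis on all x_a. Accept T if the hypothesis agrees with it, and otherwise return the first x_a on which it fails. Reject if the simulation ends without acceptance.

This is a polynomial-size test, and it accepts the table of every φ_z. An accepted table is determined by the answers given during the simulation. So at most (N^t + 3)^Q = 2^{o(N^t)} tables are accepted. This contradicts Lemma 5(a). □

The same count, applied to each choice of coins, excludes randomized Learners with constant success probability.

**Theorem 3.** *Fix Proc. Let S be any class of patterns over Proc, and C any class with Prod ⊆ C ⊆ Unamb. If S has bounded tree-width, then C[S] is efficiently learnable. Under PRG, the converse holds.*

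*Proof.* The first part is Proposition 2. If the tree-width is unbounded, Theorem 1 gives a kg-crossbar for every g. Some process sends g of its roots. So Proposition 5 applies to Prod. □

**Theorem 4.** *Let S be any class of patterns over arbitrary sets of processes, and let C be Prod, Det or Unamb. If S has bounded C-width, then the static members of C[S] are efficiently learnable. Under PRG, the converse holds.*

*Proof.* Combine Proposition 4, Theorem 1 and Proposition 5. □

Hardness does not depend on large alphabets or on deadlocks. Let ρ be the pattern in which every process sends one message to every other and then receives those addressed to it.

**Corollary 1.** *Assume PRG, fix Proc, and let S have unbounded tree-width.*

*(a) The safe members of Prod[{σρρ : σ ∈ S}] are not efficiently learnable.*

*(b) Suppose that, for every j, S is closed under replacing all messages by bursts of j consecutive messages. Then the hardness in Theorem 3 and in (a) holds with Msg = {0,1}.*

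*Proof.* For (a), modify A_z so that all contents may be sent and received during σ. Each process merely notes whether one of its constraints failed. These notes are exchanged in the first round ρ. In the second, the process running the DFA announces whether no constraint failed and the DFA accepted. The others send a fixed content.

No content is ever refused, so this MPA is safe. Membership can be decided from the table of φ_z, and each table entry is the membership bit of a known MSC. So Step 4 applies.

For (b), let N be a power of two, and send each content of σ as 2 log₂ N bits. Each process buffers the current burst. The size remains O(N^e) for an absolute constant e, and we take t > es. □

*Remark.* The word "static" cannot be dropped from Theorem 4. Take a coordinator and clients c_{i,a}, for i ∈ [tD] and a ∈ [N], each of which accepts after receiving exactly one message. For each h, the coordinator chooses a_h and writes to all c_{i,a_h} with i ≡ h (mod t). Then, for each i in turn, it writes in increasing order to all but one of c_{i,1}, …, c_{i,N}, and feeds the omitted index to the DFA. The clients force this input to be (a₁…a_t)^D. This MPA is in Prod and has size O(N⁷), and its MSCs have size O(N). So Step 4 applies, although every graph G(σ) is a path.

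### 5.4 Learning with Product Automata as Hypotheses

The local programs of Proposition 3 cannot be replaced by explicit finite automata, even nondeterministic ones. The argument adapts Angluin's approximate fingerprints [3].

**Theorem 5.** *For each N = 16^j with j ≥ 3, there is a set of safe, ∀-bounded MPA in Prod, with three processes, two contents, size O(N²) and tree-width at most three, that has the following property. Any Learner for it whose hypotheses are product MPA needs N^{Ω(log N)} queries or a hypothesis with at least exp(√N/2) states. This holds with unlimited computation and with counterexamples of size 2N + 1.*

*Proof.* Extend λ_N by a final message from p to a third process r. Write its labelings as (x, y, β), with x, y ∈ {0,1}^N. Put δ = N^{−1/4}. Call (x, y) *close* if the Hamming distance is at most δN, and *far* if it is at least (1−δ)N. Let

K = {(x, y, 0) : close} ∪ {(x, y, 1) : far}.

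Put t = log₂ N + 1, which is odd. For I ∈ [N]^t, define A_I as follows.

- Process q counts agreements and disagreements. It may send any bit that keeps the smaller count at most δN. Such a bit always exists.
- Process p sends any x, receives any y, and sends the majority of x_i ⊕ y_i over the entries i of I.
- Process r accepts either bit.

These MPA have the stated properties. For any fixed MSC and uniform I, the probability that L(A_I) and K disagree on it is at most

η = 2^t δ^{t/2} = N^{−Ω(log N)}.

We claim that every product MPA with fewer than exp(√N/2) states disagrees with K on this pattern. Suppose one does not. Fix an accepting run on each (x, x, 0). There is a set Z of more than 2^N exp(−√N/2) words x after which p is in the same state.

By Kleitman's theorem [16], a subset of {0,1}^N of diameter at most 2h < N is no larger than a Hamming ball of radius h. For 2h = (1−δ)N, Hoeffding's inequality bounds that ball by 2^N exp(−δ²N/2). So Z contains a far pair x, y.

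Now p accepts its part of (x, y, 0), by joining its runs for x and y. Process q accepts its part as in (x, y, 1), and r as in (x, x, 0). Hence (x, y, 0) ∉ K is accepted, a contradiction.

The teacher can therefore answer according to K and refute every small hypothesis. After fewer than 1/η queries, the union bound leaves some A_I consistent with all answers. □

### 5.5 Learning ∀-bounded Product Message-Passing Automata

In [5, Definitions 4 and 5], a class is *learnable* if it has a *learning setup*. A setup provides a decidable set of minimal DFA and an effective map from this set onto the class, up to language equivalence. In particular, it provides a recursively enumerable family of members that represents every language of the class.

**Proposition 6.** *Fix at least two processes and two contents. No recursively enumerable family of ∀-bounded product MPA represents all languages of ∀-bounded product MPA.*

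*Proof.* As in the undecidability proof for realizability [1], we use Post's correspondence problem. The textbook reduction [25] turns a Turing machine into pairs (u_i, v_i), i ∈ [h], of nonempty words. If the machine does not halt, there is no solution. If it halts, there is a solution in which every partial concatenation of the u_i is a prefix of the corresponding concatenation of the v_i.

Add indices α and β with the pairs (c, cc) and (cc, c), where c is a fresh letter. Encode indices and letters by binary words of fixed length. Consider two local behaviors, each of which works through a sequence of indices in [h]⁺α\*β\*:

- Client(u) sends each index i and then receives u_i.
- Server(u) receives each index i and then sends u_i.

Define Client(v) and Server(v) in the same way. Let !? mean sending a 0 and then receiving a 0, and let ?! mean the reverse. Let A be the product MPA in which all processes but p and q are idle, and

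p runs !? Client(u) or ?! Client(v),

q runs !? Server(v) or ?! Server(u).

The two processes cannot both begin by receiving. Let L₀ consist of the accepted MSCs in which exactly one begins by sending. In these MSCs, client and server use the same list of words and take turns. So L₀ is ∀B-bounded for a computable B, and its linearizations form an effectively regular language. Every word accepted by a local automaton of A is a projection of a member of L₀.

In an accepted MSC in which both begin by sending, the two concatenations must be equal. Since c is fresh, this gives a solution. So if the machine does not halt, then L(A) = L₀, and A is ∀-bounded.

If the machine halts, let ι be a solution with the prefix property. For each j, the sequence ια^jβ^j gives an MSC M_j in which both begin by sending. The prefix property makes it acyclic. After the indices α^j, at least j messages can be in transit. Both projections of M_j are projections of members of L₀. So every product MPA that accepts all of L₀ accepts every M_j, and is not ∀-bounded.

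Suppose the family existed. Then the machine would fail to halt iff some member of the family accepts all of L₀. This inclusion is decidable, by restricting that member to channel contents of length at most B. Non-halting would thus be recursively enumerable, which is false. □

**Theorem 6.** *With at least two processes and two contents, ∀-bounded product MPA are not learnable in the sense of [5]. More generally, no algorithm learns them using only ∀-bounded product MPA as hypotheses.*

*Proof.* The first claim follows from Proposition 6. For the second, note that the least product language containing a finite set of MSCs is finite and computable. So it is decidable whether finitely many answers are consistent with some ∀-bounded product MPA. Run the algorithm on all consistent sequences of answers and list its hypotheses. This enumerates a family that Proposition 6 forbids. □

The obstacle lies in the required form of the hypotheses. Product MPA can be determinized process by process, so by Example 1 the algorithm of Proposition 3 identifies every language in this class with local programs.

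## 6 Conclusion and Future Work

Under PRG, the boundary of efficient learning from scenarios over a fixed set of processes is bounded tree-width, which goes beyond bounded channels. For static systems with many processes, the boundary is tree-width relative to the messages on which a process's verdict can depend. Requiring explicit product automata as hypotheses makes learning superpolynomial, and requiring them to be ∀-bounded as well can make it impossible.

Three questions remain. Our lower bounds show that the exponent must grow with the width, but not that it must grow linearly. For safe MPA we prove hardness after two closing rounds, and the exact threshold without such rounds is open. Finally, Theorem 5 does not exclude efficient learning at bounded tree-width with explicit MPA that use synchronization messages.
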